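# Online PCA with Spectral Bounds on Every Window

Claude

*Autonomous unpublished manuscript*

## Abstract

In online PCA, vectors $x_1,\dots,x_n\in\mathbb R^d$ arrive one at a time, and each must be mapped to $y_t\in\mathbb R^\ell$ before the next is seen. Karnin and Liberty (2015) achieved squared spectral reconstruction error $\sigma_{k+1}^2+O(\varepsilon\sigma_1^2)$ on the whole stream with $\ell=O(k\log n/\varepsilon^2)$. We give a deterministic algorithm that meets this bound on *every contiguous window simultaneously*, in terms of that window's own singular values. For inputs of polynomially bounded range it needs only $\ell=O(k\log n/\varepsilon)$, and its error is at most $(1+\varepsilon)\sigma_{k+1}^2$ plus an inverse polynomial term. We prove that this dimension is optimal in $k$, $n$ and $\varepsilon$, even for randomized algorithms. We also show that if the outputs and reconstruction matrices must have polynomially bounded norms, the threshold approximation factor is exactly $2$.

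**Keywords:** Online PCA, Spectral Norm, Sliding Windows, Dimension Reduction, Lower Bounds

## 1. Introduction

Principal Component Analysis (PCA) replaces the columns of $X\in\mathbb R^{d\times n}$ by shorter vectors, the columns of $Y\in\mathbb R^{\ell\times n}$, from which $X$ can be approximately recovered by a linear map. In the spectral norm, the quality of $Y$ is

$$\mathrm{err}(X,Y)=\min_\Phi\|X-\Phi Y\|^2=\|X-(XY^+)Y\|^2,$$

where $Y^+$ is the pseudo-inverse. For $\ell=k$ the optimum is $\sigma_{k+1}^2$, the square of the $(k+1)$'th singular value of $X$. In the online problem, $y_t$ must be fixed before $x_{t+1}$ arrives.

A guarantee on the whole stream says little when the data changes over time. Suppose each half of the stream has $k$ equal nonzero singular values, and the two halves span orthogonal subspaces. Then $\sigma_{k+1}=\sigma_1$, so even $Y=0$ is optimal, although each half has an exact $k$-dimensional embedding. A user who later examines one period of the stream needs an embedding that is good for that period. The online algorithm does not know which period this will be.

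### 1.1. Online PCA with Bounds on the Whole Stream

Boutsidis et al. (2015) studied online PCA with additive Frobenius norm error. Bhaskara et al. (2019) and Braverman et al. (2020) obtained multiplicative Frobenius bounds. Random projections also give such bounds (Sarlós, 2006; Clarkson and Woodruff, 2009), but they do not approach the optimal spectral error in the presence of high dimensional noise.

The closest earlier work is that of Karnin and Liberty (2015). Their main theorem (Theorem 11) gives a deterministic algorithm with $\ell=O(k\log n/\varepsilon^2)$ and $\mathrm{err}(X,Y)\le\sigma_{k+1}^2+O(\varepsilon\sigma_1^2)$. It assumes that $\|X\|_F^2/\|x_1\|^2$ is polynomially bounded, and that $\max_t\|x_t\|^2$ and the error of a covariance sketch are small relative to $\sigma_1^2$.

Other models do not require an embedding. Streaming algorithms such as that of Price and Xun (2024) return a principal direction at the end. Sliding window algorithms maintain a summary of recent data, which they may revise (Wei et al., 2016; Braverman et al., 2020). In the regret model (Warmuth and Kuzmin, 2008; Buzaglo et al., 2026) the learner picks a new projection in each round, and Yuan and Lamperski (2019) bound its regret on every interval. None of these provides irrevocable outputs from which one matrix reconstructs a window with near-optimal spectral error.

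### 1.2. Our Contribution: Online PCA with Bounds on Every Window

Let $X_{s:t}$ consist of columns $s,\dots,t$. Write $\sigma_i(s,t)$ for its singular values and $\mathrm{err}(s,t)=\mathrm{err}(X_{s:t},Y_{s:t})$. For any $1\le k<d$ and $\varepsilon,\tau>0$, our first algorithm (Section 2) guarantees

$$\mathrm{err}(s,t)\le(1+\varepsilon)\left(\sigma_{k+1}^2(s,t)+\tau\right)\qquad\text{for all }s\le t, \tag{1}$$

with

$$\ell\le k\left(1+\log_{1+\varepsilon}\left(1+\sigma_{k+1}^2(X)/\tau\right)\right). \tag{2}$$

For comparison, take $\varepsilon\le1$ and $\tau=\|x_1\|^2/\mathrm{poly}(n)$. Under the range assumption of Karnin and Liberty, (2) is $O(k\log n/\varepsilon)$. Their guarantee is thus extended from one window to all of them, with a dimension smaller by a factor $1/\varepsilon$. The term $\varepsilon\sigma_1^2$ is replaced by $\varepsilon\sigma_{k+1}^2+O(\tau)$, and individual vectors need not be small relative to $\sigma_1$. Section 3 makes the memory polylogarithmic in $n$.

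Section 4 proves a matching lower bound. For inputs of polynomial range, the optimal dimension is

$$\Theta\left(\frac{k\log n}{\log(1+\varepsilon)}\right),$$

for both small and large $\varepsilon$. The lower bound allows randomization and an additive error proportional to $\sigma_1^2(s,t)$. It also applies to a sliding window of one fixed width.

The improvements are in error and dimension. Our algorithms use more time and memory than the sketch-based algorithm of Karnin and Liberty, and our reconstruction matrices are not isometries. The coefficients needed for (1) can even be exponentially large. Section 5 shows that this is inherent. With polynomially bounded coefficients, every factor above $2$ is attainable in dimension $O(k\log n)$, while every factor below $2$ requires dimension $\Omega(n/\log n)$.

### 1.3. Reconstruction Errors and Kernels

We work in exact arithmetic, with eigendecompositions at cubic cost. As in earlier work, an algorithm may open new coordinates as it runs, in which case earlier outputs are padded with zeros.

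Since $I-B^+B$ is the orthogonal projection onto $\ker B$,

$$\mathrm{err}(A,B)=\max\{\|Az\|^2:\ \|z\|\le1,\ Bz=0\}. \tag{3}$$

An empty window has error zero.

**Observation 1** *The following hold.*

1. *Both $\mathrm{err}(s,t)$ and $\sigma_i(s,t)$ are nondecreasing under inclusion of windows.*
2. *Adding zero rows to $B$ does not change $\mathrm{err}(A,B)$.*
3. *The value $\mathrm{err}(A,B)$ is determined by $AA^T$, $AB^T$ and $BB^T$.*

The first two items follow from (3) and interlacing. The third follows from $\mathrm{err}(A,B)=\|AA^T-AB^T(BB^T)^+BA^T\|$.

By (3), $\mathrm{err}(A,B)<\theta$ exactly when the form $\theta\|z\|^2-\|Az\|^2$ is positive definite on $\ker B$. Treating spectral bounds through such indefinite forms is classical in $H^\infty$ estimation (Hassibi et al., 1999) and in the Schur method for low rank approximation (van der Veen, 1996). We borrow this viewpoint and use it to satisfy many windows with a single output.

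## 2. Every Window: A Conceptual Algorithm

Define the *level* $\theta(s,t)$ of a window to be the least number of the form $\tau(1+\varepsilon)^j$, with $j$ an integer, that strictly exceeds $\sigma_{k+1}^2(s,t)+\tau$. Algorithm 1 keeps the error of every window below its level.

Two facts make this possible. Among the windows that end at $t$ and share a level, only the longest needs attention. Moreover, attending to one window costs only $k$ degrees of freedom in the choice of $y_t$, however the earlier outputs were chosen.

**Algorithm 1** Every window: a conceptual algorithm

> **input:** $X,k,\varepsilon,\tau$
> **for** $t=1,2,\dots$ **do**
> &emsp; Let $S_t$ contain, for each value of $\theta(\cdot,t)$, the smallest $s$ attaining it
> &emsp; Increase $\ell$, if necessary, to $k|S_t|$
> &emsp; For $s\in S_t$, compute the form $q_s$ of Lemma 2 for $X_{s:t-1},\,Y_{s:t-1},\,x_t,\,\theta(s,t)$
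> &emsp; **yield** $y_t$ such that $q_s(y_t,1)>0$ for all $s\in S_t$

**Lemma 2** *Let $A\in\mathbb R^{d\times p}$, $B\in\mathbb R^{\ell\times p}$ and $x\in\mathbb R^d$. Assume $\mathrm{err}(A,B)<\theta$ and $\sigma_{k+1}^2([A,x])<\theta$. There is a quadratic form $q$ on $\mathbb R^{\ell+1}$, positive definite on a subspace of codimension at most $k$, such that*

$$q(y,1)>0\quad\Longrightarrow\quad\mathrm{err}([A,x],[B,y])<\theta.$$

**Proof** On $\mathbb R^{p+1}$ define

$$F(z,\zeta)=\theta(\|z\|^2+\zeta^2)-\|Az+\zeta x\|^2,\qquad T(z,\zeta)=(-Bz,\zeta).$$

By the first assumption, $F$ is positive definite on $K=\ker T=\ker B\times\{0\}$. Hence $\mathbb R^{p+1}=K\oplus K'$, where $K'$ is the orthogonal complement of $K$ with respect to $F$. The map $T$ is a bijection from $K'$ onto $V=\mathrm{range}(T)$. Set

$$q(Tw+v)=F(w)+\|v\|^2\qquad(w\in K',\ v\perp V).$$

By the second assumption, $F$ is positive definite on a subspace $P$ of codimension at most $k$. Then $P\cap K'$ has codimension at most $k$ in $K'$. So $q$ is positive definite on $T(P\cap K')\oplus V^\perp$, whose codimension is at most $k$.

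Now suppose $q(y,1)>0$, and let $(z,\zeta)\ne0$ satisfy $Bz+\zeta y=0$. Write $(z,\zeta)=w_0+w$ with $w_0\in K$ and $w\in K'$. Then $Tw=\zeta(y,1)$, and

$$F(z,\zeta)=F(w_0)+\zeta^2q(y,1).$$

Both terms are nonnegative. If $\zeta\ne0$, the second is positive. If $\zeta=0$, then $w=0$ and $w_0\neq0$, so the first is positive. The claim follows from (3). ∎

**Lemma 3** *Let $q_1,\dots,q_m$ be quadratic forms on $\mathbb R^{\ell+1}$, each positive definite on a subspace of codimension at most $k$. If $\ell\ge km$, there is $y$ with $q_i(y,1)>0$ for all $i$.*

**Proof** The subspaces have a common nonzero vector $\xi$, and $q_i(\xi)>0$ for all $i$. These inequalities survive a small perturbation, so we may assume that the last coordinate of $\xi$ is nonzero. Divide $\xi$ by it. ∎

**Theorem 4** *Algorithm 1 is deterministic and online. On every input it satisfies (1), with target dimension bounded by (2).*

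**Proof** We show by induction on $t$ that $\mathrm{err}(s,t)<\theta(s,t)$ for all $s\le t$. For $s<t$, the induction hypothesis and Observation 1 give

$$\mathrm{err}(s,t-1)<\theta(s,t-1)\le\theta(s,t).$$

For $s=t$ the preceding window is empty. Also, $\sigma_{k+1}^2(s,t)<\theta(s,t)$ by definition. Lemma 2 therefore applies to each $s\in S_t$, and Lemma 3 supplies $y_t$. This proves the claim for $s\in S_t$.

Any other $s$ has some $s'\in S_t$ with $s'<s$ and the same level. Thus

$$\mathrm{err}(s,t)\le\mathrm{err}(s',t)<\theta(s',t)=\theta(s,t).$$

Inequality (1) follows from the definition of the level. Every exponent $j$ that occurs lies between $1$ and $1+\log_{1+\varepsilon}(1+\sigma_{k+1}^2(X)/\tau)$, which gives (2). ∎

## 3. Every Window: A Space Efficient Algorithm

Algorithm 1 stores the entire stream. To avoid this, we retain only some starting points, and only a Gram matrix for each. The pruning rule is the smooth histogram of Braverman and Ostrovsky (2007), applied in the semidefinite order as in the sliding window work of Braverman et al. (2020). Write

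$$C(s,t)=X_{s:t}X_{s:t}^T+\tau I,\qquad L=1+\log_{1+\varepsilon}\left(1+\sigma_1^2(X)/\tau\right).$$

**Algorithm 2** Every window: a space efficient algorithm

> **input:** $X,k,\varepsilon,\tau$
> **for** $t=1,2,\dots$ **do**
> &emsp; Retain the start $t$, with $\Gamma_t\leftarrow0$
> &emsp; **yield** $y_t$ as in Algorithm 1, considering retained starts only
> &emsp; Add $\binom{x_t}{y_t}\binom{x_t}{y_t}^T$ to $\Gamma_s$ for each retained $s$
> &emsp; **while** three consecutive retained starts $a<b<c$ satisfy $C(a,t)\preceq(1+\varepsilon)C(c,t)$
> &emsp;&emsp; Delete $b$

To compute $q_s$, apply Lemma 2 with $A$ and $B$ equal to the top $d$ and bottom $\ell$ rows of $\Gamma_s^{1/2}$. This pair has the same Gram matrix as $(X_{s:t-1},Y_{s:t-1})$, and the two still agree after a column is appended to both. By Observation 1, the resulting form serves the same purpose.

**Lemma 5** *After step $t$, every $s\le t$ has a retained start $a\le s$ with $C(a,t)\preceq(1+\varepsilon)C(s,t)$.*

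**Proof** The starts $1$ and $t$ are retained. If $s$ is not retained, it lies between consecutive retained starts $a<c$. They became consecutive through a deletion at some time $t'\le t$, when $C(a,t')\preceq(1+\varepsilon)C(c,t')$. Adding the same positive semidefinite matrix to both $C(a,t')$ and $C(c,t')$ preserves this inequality. Finally, $C(c,t)\preceq C(s,t)$. ∎

**Lemma 6** *At most $2dL$ starts are retained after any step.*

**Proof** Let $a<b<c$ be consecutive retained starts. The matrix $C(c,t)^{-1/2}C(a,t)C(c,t)^{-1/2}$ has all eigenvalues at least $1$, and one greater than $1+\varepsilon$. Hence $\det C(a,t)>(1+\varepsilon)\det C(c,t)$. All these determinants lie between $\tau^d$ and $(\tau+\sigma_1^2(X))^d$. So there are at most $2+2d(L-1)$ starts. ∎

**Theorem 7** *Algorithm 2 has the following properties.*

1. *Its target dimension is bounded by (2).*
2. *Its running time per vector is $O(dL(d+kL)^3)$.*
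3. *It stores $O(dL(d+kL)^2)$ numbers.*
4. *Every window satisfies $\mathrm{err}(s,t)\le(1+\varepsilon)^2\left(\sigma_{k+1}^2(s,t)+\tau\right)$.*

**Proof** A deleted start never returns, so the induction of Theorem 4 gives $\mathrm{err}(a,t)<\theta(a,t)$ for all retained $a$, with the same bound on the dimension. For any $s$, take $a$ from Lemma 5. Comparing $(k+1)$'th eigenvalues gives

$$\mathrm{err}(s,t)\le\mathrm{err}(a,t)\le(1+\varepsilon)\left(\sigma_{k+1}^2(a,t)+\tau\right)\le(1+\varepsilon)^2\left(\sigma_{k+1}^2(s,t)+\tau\right).$$

By Lemma 6, the algorithm stores $O(dL)$ matrices of order at most $d+kL$. Each step performs $O(dL)$ standard operations on such matrices. ∎

## 4. Every Window: A Matching Lower Bound

We prove the lower bound against the weaker requirement

$$\mathrm{err}(s,t)\le(1+\varepsilon)\sigma_{k+1}^2(s,t)+\delta\sigma_1^2(s,t),\qquad\delta=\min\{\varepsilon,1/4\}. \tag{4}$$

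The hard stream first presents many directions of equal energy, too many to embed. It then adds energy to $k$ of them, chosen at random. These become the top directions of a window, and the algorithm must capture much of the added energy. By nesting windows, we force $m$ such groups to be captured at the same time.

Set

$$\eta=8\varepsilon,\qquad m=\left\lfloor\frac{\log n}{6\log(1+\eta)}\right\rfloor,\qquad N=k+\lceil km/\varepsilon\rceil,\qquad E_j=(1+\eta)^j.$$

Let $p_j$ be the largest power of two not exceeding $E_j^3$. Then $p_0=1$, and $p_{j-1}$ divides $p_j$. Let $e_i$ denote the standard basis vectors. Define *segments* recursively.

- A $0$-segment is a *probe block* of $km$ columns, specified below.
- For $j\ge1$, a $j$-segment owns $N$ coordinates that no other segment owns. It begins with a *decoy block*, consisting of the columns $\sqrt{E_j}\,e_i$ for those coordinates. This is followed by $p_j/p_{j-1}$ many $(j-1)$-segments.

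Each $j$-segment with $j\geq 1$ independently *marks* a uniformly random ordered $k$-tuple of distinct coordinates that it owns. The stream is one $m$-segment. A probe block lies in exactly one $j$-segment for each $j=1,\dots,m$. For every marked coordinate $i$ of that segment, it contains the column $\sqrt{\eta E_j/p_j}\,e_i$. Note that a $j$-segment contains exactly $p_j$ probe blocks.

**Lemma 8** *A $j$-segment with $j\ge1$ has $\sigma_1^2=(1+\eta)E_j$ and $\sigma_{k+1}^2\le E_j$.*

**Proof** Its covariance matrix is diagonal. Its $k$ marked coordinates have diagonal entry $(1+\eta)E_j$, and its other coordinates have entry $E_j$. A coordinate owned by an inner $j'$-segment, $j'<j$, has entry at most $E_{j'+1}\le E_j$. The only other nonzero entries belong to marked coordinates of enclosing $j'$-segments, $j'>j$. These equal

$$\frac{p_j\,\eta E_{j'}}{p_{j'}}\le\frac{2\eta E_j^3}{E_{j'}^2}\le\frac{2\eta}{(1+\eta)^2}E_j\le E_j.\qquad∎$$

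For a block $D$ of either kind, let $Y_D$ be the outputs on it. For $t\in D$, let $\lambda_t\ge0$ be the corresponding diagonal entry of the projection $Y_D^+Y_D$. Then

$$\sum_{t\in D}\lambda_t=\mathrm{rank}(Y_D)\le\ell. \tag{5}$$

**Lemma 9** *Let $W$ be a $j$-segment and $i$ one of its marked coordinates. Let $\lambda$ be the value of $\lambda_t$ at the decoy column of $i$. Let $\bar\lambda$ be its average over the $p_j$ probe columns of $i$. If (4) holds on $W$, then $\bar\lambda\ge1/2-\lambda/\eta$.*

**Proof** Let $\Pi$ be the block diagonal projection with blocks $I-Y_D^+Y_D$, for the blocks $D$ of $W$. Its range lies in $\ker Y_W$. Let $f^T$ be row $i$ of $X_W$, which has at most one nonzero entry in each block. Taking $z$ parallel to $\Pi f$ in (3) gives

$$\mathrm{err}(X_W,Y_W)\ge\|\Pi f\|^2=E_j(1-\lambda)+\eta E_j(1-\bar\lambda).$$

By (4) and Lemma 8, the left side is at most

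$$E_j(1+\varepsilon+\delta+\delta\eta)\le E_j(1+2\varepsilon+\eta/4)=E_j(1+\eta/2).$$

Rearranging proves the claim. ∎

**Theorem 10** *There are absolute constants $c,C>0$ such that the following holds for all $k\ge1$, $\varepsilon>0$ and $n\ge(2k\max\{\varepsilon,1/\varepsilon\})^C$. Consider streams of $n$ vectors in $\mathbb R^n$ whose nonzero squared norms lie in $[1/n,n]$. Suppose a randomized online algorithm satisfies (4) with probability at least $1/2$ for each such stream and each fixed window. Then its target dimension satisfies*

$$\ell\ge c\,\frac{k\log n}{\log(1+\varepsilon)}.$$

**Proof** For large $C$ we have $m\ge1$ and $km+mN\le\sqrt n$. Since $p_m\le\sqrt n$, the construction uses at most $p_m(km+mN)\le n$ columns and coordinates. Pad it with zeros. Its nonzero squared norms lie between $\eta n^{-1/3}$ and $n^{1/6}$, so it is an admissible stream.

We show that $\ell\ge km/8$, and may assume $\ell\le km$. Fix a $j$-segment $W$ and one position in its marked tuple. Up to the end of the decoy block of $W$, the input does not depend on the marks of $W$. The outputs on that block are therefore independent of those marks. By (5),

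$$\mathbb E\lambda\le\ell/N\le\varepsilon=\eta/8.$$

Lemma 9 and $\bar\lambda\ge0$ now give

$$\mathbb E\bar\lambda\ge\tfrac12\Pr[\text{(4) holds on }W]-\mathbb E\lambda/\eta\ge\tfrac18.$$

For each $j$, the $j$-segments divide the probe blocks into groups of equal size. Average over these segments, and sum over the $k$ marked positions and the $m$ values of $j$. This shows that $\sum_{t\in D}\lambda_t$ has expectation at least $km/8$ for a uniformly random probe block $D$. By (5), $\ell\ge km/8$. Finally, $\log(1+8\varepsilon)\le8\log(1+\varepsilon)$. ∎

**Corollary 11** *In the setting of Theorem 10, the optimal dimension for (4) on all windows is $\Theta(k\log n/\log(1+\varepsilon))$, for both deterministic and randomized algorithms. The same holds if the stream is arbitrarily long and (4) is required only on windows of width exactly $n$.*

**Proof** For the upper bounds, take $\tau=\delta/((1+\varepsilon)n)$. A nonzero window has $\sigma_1^2\ge1/n$, so (1) implies (4). A zero window has no error. Windows of width at most $n$ have $\sigma_{k+1}^2\le n^2$, which bounds the number of levels. On a longer stream, run Algorithm 1 using only the last $n$ starts. The induction in Theorem 4 is unchanged.

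For the fixed width lower bound, take any window $[s,t]$ of width at most $n$ and continue the input after time $t$ with zeros. The distribution of the outputs up to $t$ does not change. The window $[s,s+n-1]$ has the same nonzero singular values as $[s,t]$, and at least its error. So the algorithm satisfies (4) on $[s,t]$, and Theorem 10 applies. ∎

For $\varepsilon\le1/4$, the bound $\sigma_{k+1}^2+\varepsilon\sigma_1^2$ implies (4), and is implied by (4) with $\varepsilon/2$ in place of $\varepsilon$. Meeting the bound of Karnin and Liberty on every window therefore has optimal dimension $\Theta(k\log n/\varepsilon)$.

## 5. Bounded Coefficients: A Threshold at Factor Two

We now require reconstruction matrices with $\|\Phi\|\le1$, and outputs at most polynomially longer than the inputs. By rescaling $Y$, this also covers polynomially bounded $\Phi$.

The building block is Algorithm 3, which handles one interval. Like the algorithm of Karnin and Liberty, it adopts a direction when the energy there reaches a threshold. It then adds artificial energy in that direction, which keeps $I-H$ well away from singular.

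**Algorithm 3** Bounded coefficients: one interval

> **input:** columns $a_t$ of $A$, $k$, and $\theta\in(0,1)$
> $g\leftarrow(1-\theta)/(2k+2)$, $H\leftarrow0$
> **for** $t=1,2,\dots$ **do**
> &emsp; Add $\rho\,a_ta_t^T$ to $H$, raising $\rho$ continuously from $0$ to $1$
> &emsp;&emsp; Whenever $H$ has eigenvalue $1-g$, pause, record a unit eigenvector for it as the next $u_i$, and add $2g\,u_iu_i^T$ to $H$
> &emsp; Let $\omega_{ti}\in[0,1]$ be the part of $\rho$ added after $u_i$ was recorded
> &emsp; **yield** $b_t$ with entries $\sqrt{2/g}\;\omega_{ti}\,u_i^Ta_t$, and zeros for unrecorded directions

The next pause is found from the equation $\det((1-g)I-H-\rho\,a_ta_t^T)=0$, which is linear in the increment $\rho$.

**Lemma 12** *If $\sigma_{k+1}^2(A)\le\theta$, Algorithm 3 records at most $k$ directions. Its output $B$ satisfies $\|b_t\|^2\le(2k/g)\|a_t\|^2$ and*

$$\|Az\|^2\le\|z\|^2+\|Bz\|^2\qquad\text{for all }z.$$

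**Proof** Between pauses, the ordered eigenvalues of $H$ are continuous and nondecreasing. Recording a direction moves one eigenvalue from $1-g$ to $1+g$. So no eigenvalue ever lies in $(1-g,1+g)$, and the number above $1$ equals the number of recorded directions. After a $(k+1)$'th recording, the $(k+1)$'th eigenvalue would be at least $1+g$. By Weyl's inequality it is at most $\theta+2g(k+1)=1$. Hence at most $k$ directions are recorded, and the bound on $b_t$ follows.

List the rank one additions to $H$, in order, as $v_rv_r^T$. Each $v_r$ is either a piece $\sqrt{\rho_r}\,a_t$ of an input or an artificial vector $\sqrt{2g}\,u_i$. Let $H_r$ be the value of $H$ before addition $r$, and set

$$M_r=(I-H_r)^{-1},\qquad\pi_r=1-v_r^TM_rv_r=\frac{\det(I-H_{r+1})}{\det(I-H_r)}.$$

For a piece of an input, the determinant keeps its sign, so $\pi_r>0$. For an artificial vector, $M_rv_r=\sqrt{2/g}\,u_i$ and $\pi_r=-1$.

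Given scalars $w_r$, let $h_r=\sum_{r'\ge r}w_{r'}v_{r'}$. The Sherman–Morrison formula $M_{r+1}=M_r+M_rv_rv_r^TM_r/\pi_r$ gives

$$w_r^2-h_r^TM_rh_r=\pi_r\left(w_r-\frac{v_r^TM_rh_{r+1}}{\pi_r}\right)^2-h_{r+1}^TM_{r+1}h_{r+1}.$$

Summing over $r$ and using $M_1=I$, we obtain

$$\|w\|^2-\|h_1\|^2=\sum_r\pi_r\left(w_r-\frac{v_r^TM_rh_{r+1}}{\pi_r}\right)^2.$$

Choose $w_r=\sqrt{\rho_r}\,z_t$ on the pieces of $a_t$, and $w_r=0$ on artificial vectors. Then $\|w\|=\|z\|$ and $h_1=Az$. The pieces contribute nonnegative terms. The artificial vector for $u_i$ contributes $-(Bz)_i^2$. ∎

We combine these runs by splitting each window in two. This is a standard source of a factor $2$ in sliding window algorithms; see Krauthgamer and Reitblat (2022).

**Theorem 13** *For any $\varepsilon,\tau>0$, with $L$ as in Section 3, there is a deterministic online algorithm with the following properties.*

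1. *Its target dimension is at most $2kL$, and it stores $O(d^2L)$ numbers.*
2. *Its outputs satisfy $\|y_t\|^2\le8k(k+1)(1+1/\varepsilon)L\,\|x_t\|^2$.*
3. *Every window has a matrix $\Phi$ with $\|\Phi\|\le1$ and*
$$\|X_{s:t}-\Phi Y_{s:t}\|^2\le2(1+\varepsilon)^2\left(\sigma_{k+1}^2(s,t)+\tau\right).$$

**Proof** For each $j\ge0$, put $\theta_j=\tau(1+\varepsilon)^j$. Cut the stream greedily into maximal intervals with $\sigma_{k+1}^2\le\theta_j$. On each interval, run Algorithm 3 on the vectors $x_t/\sqrt{\theta_{j+1}}$ with $\theta=1/(1+\varepsilon)$, and multiply its outputs by $\sqrt{2\theta_{j+1}}$. Index $j$ has two groups of $k$ coordinates. Successive intervals use them alternately, and the idle group is zero.

As long as $\sigma_1^2(1,t)\le\theta_j$, index $j$ is in its first interval and has recorded no direction. Its outputs are zero and its state is determined by $X_{1:t}X_{1:t}^T$. So at most $L$ indices ever need their own coordinates or storage. This gives item 1, and Lemma 12 gives item 2.

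Given a window, choose the least $j$ with $\theta_j\ge\sigma_{k+1}^2(s,t)$. The window meets at most two intervals of index $j$. Otherwise it would contain a maximal interval together with the next column, contradicting Observation 1. Split $z=z_1+z_2$ accordingly. The two intervals use different groups of coordinates, so Lemma 12 gives

$$\|X_{s:t}z\|^2\le2\|X_{s:t}z_1\|^2+2\|X_{s:t}z_2\|^2\le2\theta_{j+1}\|z\|^2+\|Y_{s:t}z\|^2.$$

Thus $(Y_{s:t}z,\sqrt{2\theta_{j+1}}\,z)\mapsto X_{s:t}z$ is a contraction on a subspace. Extend it by zero on the orthogonal complement, and write the extension as $[\Phi,\Psi]$. Then $\|\Phi\|,\|\Psi\|\le1$ and

$$X_{s:t}-\Phi Y_{s:t}=\sqrt{2\theta_{j+1}}\,\Psi.$$

Item 3 follows from $\theta_{j+1}\le(1+\varepsilon)^2(\sigma_{k+1}^2(s,t)+\tau)$. ∎

The factor $2$ cannot be improved, even offline and with $k=1$. The proof uses the determinant growth argument familiar from online leverage scores (Cohen et al., 2016).

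**Theorem 14** *Let $n=2d\ge4$ and $X=[I_d,I_d]$, so that each window $[i,d+i]$, $1\le i\le d$, has $\sigma_2^2=1$. Let $0<\varepsilon\le1$, and let $Y\in\mathbb R^{\ell\times n}$ have columns of norm at most $R$. Suppose each of these windows has a matrix $\Phi$ with $\|\Phi\|\le1$ and $\|X_{i:d+i}-\Phi Y_{i:d+i}\|^2\le2-\varepsilon$. Then*

$$\ell\,\log(1+nR^2)\ge\varepsilon^2n/128.$$

**Proof** Fix $i$, and set

$$\varphi=\Phi^Te_i,\qquad S=\sum_{i<t<d+i}(\varphi^Ty_t)^2,\qquad D_i=I+\sum_{i<t<d+i}y_ty_t^T.$$

Row $i$ of the residual has squared norm

$$(1-\varphi^Ty_i)^2+(1-\varphi^Ty_{d+i})^2+S\le2-\varepsilon.$$

Hence $2\varphi^T(y_i+y_{d+i})\ge\varepsilon+S\ge\varepsilon(1+S)$. Also $\varphi^TD_i\varphi\le1+S$. By Cauchy–Schwarz, some $y\in\{y_i,y_{d+i}\}$ satisfies $y^TD_i^{-1}y\ge\varepsilon^2/16$.

Build $I+\sum_{t\le d}y_ty_t^T$ by adding terms in decreasing order of $t$. Build $I+\sum_{t>d}y_ty_t^T$ in increasing order. Just before $y_i$ or $y_{d+i}$ is added, the current matrix is at most $D_i$ in the semidefinite order. So for each $i$, one of these two additions multiplies a determinant by at least $1+\varepsilon^2/16$. No addition decreases a determinant, and therefore

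$$(1+\varepsilon^2/16)^d\le(1+nR^2)^{2\ell}.$$

Take natural logarithms and use $\log(1+\varepsilon^2/16)\ge\varepsilon^2/32$. ∎

**Possible improvements:** Two questions remain open. The first is whether the error $(1+\varepsilon)\sigma_{k+1}^2(s,t)$ can be attained in dimension $O(k\log n/\varepsilon)$ with no additive term and no restriction on the range of the input. The second is whether Algorithm 2 can use covariance sketches in place of exact Gram matrices, which would reduce its dependence on $d$.
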